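# Homological Barriers to Fast Learning of First-Order Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Known topological barriers to learning first-order Nash equilibria (FONE) forbid dynamics that attract to the whole equilibrium set. They do not constrain a learner that wants only one equilibrium, and they give no bound on time. We prove a barrier that does both. It covers every deterministic rule whose iterates depend continuously on the payoffs, even with full knowledge of the game and unlimited memory and computation. With $d$ strategy variables and $\varepsilon$ sufficiently small, the optimal worst-case number of rounds before such a rule first visits an $\varepsilon$-FONE is $\Theta(d)$. For smooth optimization it is $\Theta(\min\{d,\varepsilon^{-2}\})$, so the gradient method is optimal in high dimension without any oracle assumption. For non-concave zero-sum games there is no dimension-free rate: $\Omega(\sqrt d)$ rounds are necessary at an absolute constant accuracy.

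## 1 Introduction

The gradient method reaches an approximate stationary point of a bounded smooth function in a number of steps independent of the dimension. A basic question about non-concave games is whether some learning dynamics does the same for first-order Nash equilibria and, if not, what prevents it.

Soleymani, Farina, Jaillet and Piliouras [1] proposed topology as an explanation. They constructed a quadratic zero-sum game whose FONE set contains a loop, and deduced that continuous dynamics cannot both fix that set pointwise and attract to it uniformly. As they point out, a learner escapes by selecting one equilibrium, by moving along the equilibrium set, or by using memory to change the attractor. Their barrier also applies to the projected gradient method, which nevertheless reaches approximate stationarity quickly. It therefore leaves open whether topology makes equilibria hard to reach, and whether it distinguishes games from optimization.

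We answer both questions by using the topology of a family of games. The only assumption on the learner is that each iterate is a continuous function of the game.

- **A linear barrier.** Every continuous rule needs $\Omega(d)$ rounds to visit even one sufficiently accurate approximate FONE on an open set of zero-sum games on a cube (Theorem 5.3).
- **Optimality of the gradient method.** For optimization, the optimal number of rounds is $\Theta(\min\{d,\varepsilon^{-2}\})$ (Theorem 5.4).
- **A separation between games and optimization.** For bounded, 1-smooth zero-sum games, $\Omega(\sqrt d)$ rounds are needed at a constant accuracy (Theorem 5.7). Optimization needs $O(1)$ rounds under the same normalization.
- **Sharpness.** There are memoryless continuous dynamics that fix every FONE and whose orbits lie outside the $\varepsilon$-FONE set at most $d+2$ times (Theorem 5.8). Thus no argument from continuity alone gives a superlinear barrier.

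## 2 Related Work

The closest results are [1] and the impossibility theorem of Milionis et al. [2] for finite games. Both concern one game and its entire equilibrium set. Once selection is allowed, convergent dynamics exist for each finite game, and recent work studies the cost of computing them [3, 4].

Oracle lower bounds restrict what the algorithm knows. The gradient method is optimal in that model [5], already in dimension seven [6], and min-max optimization needs exponentially many queries [7]. These bounds are incomparable with ours: they allow discontinuous algorithms, but disappear when the payoff function is known.

Counting continuous local solutions goes back to the Schwarz genus and Smale's topological complexity of root finding [8]. Vassiliev [9] studied real roots, with error measured by distance to a root. The standard lower bound uses cohomology classes of the parameter space that vanish on the solution space. It gives nothing here, because equilibria have total index one and so no such nonzero class exists.

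Our master theorem combines Lebesgue's covering theorem with a Borsuk–Ulam argument for orbits of $(\mathbb Z/2)^k$, in the tradition of Volovikov [10]. Its binary tree of spheres appears in Gromov's waist theorem [11]. The constant-accuracy construction adapts the tubes of Hirsch, Papadimitriou and Vavasis [12] and the min-max gadget of Bernasconi and Castiglioni [13].

## 3 Local Nash (FONE) and Continuous Learning Rules

A game $G=(u_1,u_2)$ has $C^1$ payoffs on a compact convex set $K=\mathcal X\times\mathcal Y\subset\mathbb R^d$. Both players maximize. Its field and residual are
$$F_G=(\nabla_xu_1,\nabla_yu_2),\qquad \mathcal R^G(z)=\|z-\operatorname{Proj}_K(z+F_G(z))\|.$$
An *$\varepsilon$-FONE* is a point with residual at most $\varepsilon$. A FONE has residual zero, and one exists by Brouwer's theorem. Optimization is the one-player case. A payoff is *1-smooth* if its gradient is 1-Lipschitz. We measure distance between games in the $C^1$ norm.

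**Definition 3.1.** A *continuous learning rule* on a class $\mathcal G$ of games on $K$ is a sequence of continuous maps $z_1,z_2,\ldots:\mathcal G\to K$. The *hitting number* $N_\varepsilon(\mathcal G)$ is the least $N$ for which some rule satisfies
$$\min_{i\le N}\mathcal R^G(z_i(G))\le\varepsilon\qquad\text{for all }G\in\mathcal G.$$

**Remark 3.2.** The definition includes projected gradient descent-ascent, extragradient, optimistic and momentum methods, with arbitrary step-size schedules and any initialization that is continuous in the game. It allows equilibrium selection and arbitrary memory, and it assumes neither stationarity nor stability. It excludes discontinuous branching. For a randomized rule, our bounds apply to each fixed seed, but the bad game may depend on the seed.

We use two standard properties of projection, for $z\in K$ and any vector $g$.

- **(P1)** The function $\phi(s)=\|z-\operatorname{Proj}_K(z+sg)\|$ is nondecreasing for $s>0$, and $\phi(s)/s$ is nonincreasing.
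- **(P2)** If $\phi(1)\le\varepsilon$, then $\langle g,z'-z\rangle\le\varepsilon(\operatorname{diam}K+\|g\|)$ for all $z'\in K$.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 General Homological Barrier to Continuous Rules

Let $V=(\mathbb Z/2)^k$, with generators $\gamma_1,\dots,\gamma_k$. A vector-valued function $f$ on $V$ has *type $i$* if
$$f(g+\gamma_i)=-f(g),\qquad f(g+\gamma_l)=f(g)\quad\text{for }l<i.$$
Let $M$ be the compact space of tuples $v=(v_1,\dots,v_k)$ in which $v_i:V\to S^{2k-1}$ has type $i$. The group acts by $(hv)_i(g)=v_i(g+h)$. Put $Q=[0,2k]^k$.

A point of $M$ assigns a direction to each internal node of a binary tree of depth $k$. The dimension of $M$ is exponential in $k$, while each direction lies in $\mathbb R^{2k}$. This is what will make the barrier linear in the strategy dimension.

**Theorem 4.1 (Master barrier).** For $j=1,\dots,k$, let $A_j,B_j$ be disjoint closed subsets of $M\times Q$. Suppose that:

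1. $B_j$ does not meet $\{t_j=0\}$;
2. whenever $t_j=2k$ and $v\in M$, some $g\in V$ has $(gv,t)\notin A_j$.

Then the sets $A_1,B_1,\dots,A_k,B_k$ do not cover $M\times Q$.

*Proof.* Set $\psi_j=\operatorname{dist}(\,\cdot\,,A_j\cup\{t_j=0\})-\eta$. By compactness, we can choose $\eta>0$ so that $\psi_j>0$ on $B_j$ and
$$\psi_j(v,t)<0\ \text{ if }t_j=0,\qquad \max_g\psi_j(gv,t)>0\ \text{ if }t_j=2k.\tag{1}$$
Since $\psi_j<0$ on $A_j$, it suffices to find a zero of $\psi=(\psi_1,\dots,\psi_k)$ in $M\times Q$. Extend $\psi$ continuously to all tuples of functions $v_i:V\to\mathbb R^{2k}$.

*A free $V$-manifold.* Let $W_i$ be the space of type-$i$ functions $V\to\mathbb R^{2k-1}$. Every nontrivial character of $V$ has exactly one type. Hence $W=\bigoplus_iW_i$ is the space of all mean-zero functions $V\to\mathbb R^{2k-1}$. Let $S_i$ be the sphere of functions
$$v_i(g)=\big(f_i(g),(-1)^{g_i}s_i\big),\qquad f_i\in W_i,\quad s_i\in\mathbb R,\quad 2^{-k}\sum_g\|v_i(g)\|^2=1.$$
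The manifold $S=\prod_iS_i$ has dimension $\dim W$. The action on $S$ is free, because an element whose highest generator is $\gamma_i$ acts antipodally on $S_i$.

*An equivariant map.* Define
$$\Theta(v,t)=\big(\psi(v,t),\|v_1(0)\|,\dots,\|v_{k-1}(0)\|\big)\in\mathbb R^{2k-1}.$$
Write $\bar\Theta$ and $\bar\psi$ for averages over the orbit of $v$. The map
$$\Xi:S\times Q\to W\times\mathbb R^k,\qquad \Xi(v,t)=\Big(g\mapsto\Theta(gv,t)-\bar\Theta(v,t),\ \ \bar\psi(v,t)\Big)$$
is equivariant, with trivial action on $\mathbb R^k$.

Suppose its first component vanishes. Then $\|v_i(g)\|$ is independent of $g$ for $i<k$, and for $i=k$ this holds automatically. All these norms therefore equal one, so $v\in M$. Moreover, $\psi(gv,t)=\bar\psi(v,t)$ for every $g$. Consequently, a zero of $\Xi$ is a zero of $\psi$ in $M\times Q$. By (1), at a zero of the first component we also have $\bar\psi_j<0$ if $t_j=0$, and $\bar\psi_j>0$ if $t_j=2k$.

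*Counting zeros.* Let $t^*$ be the center of $Q$. Deform the second component of $\Xi$ linearly to $t-t^*$. The signs just obtained exclude zeros on $S\times\partial Q$. Next deform the first component linearly to $\sum_if_i$. There are again no boundary zeros, since $t\ne t^*$ there. Both homotopies are equivariant.

The final map vanishes exactly when $t=t^*$, all $f_i=0$, and all $s_i=\pm1$. These zeros are nondegenerate and form one orbit. Equivariant maps are sections of a vector bundle over $(S/V)\times Q$ whose rank equals the dimension of the base. The mod 2 Euler number relative to the boundary is thus one, and the homotopies preserve it. Hence $\Xi$ has a zero. ∎

## 5 Homological Barrier for Reaching Local Nash

> One family of payoffs in dimension $2k$ defeats any $k$ continuous guesses. In a zero-sum game, the obstruction persists at constant accuracy with bounded payoffs.

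Fix a smooth function $\beta:\mathbb R\to[0,2]$ with $\beta(0)=0$ and $-1\le\beta'\le0$. Require $\beta'=0$ outside $(-2,0)$ and $\beta'=-1$ on $[-\frac32,-\frac12]$. Let $\beta_\infty$ agree with $\beta$ up to $-1$ and have slope $-1$ afterwards. For $\rho\ge3$, the function $\beta(\|x-c\|-\rho)$ is a smooth *hill*: a plateau surrounded by a steep annulus. A point is *flat* for a function $\Phi$ if $\|\nabla\Phi\|\le\frac12$ there.

### 5.1 Warm-up: One Round Is Not Enough

For a unit vector $v$ and $t\in[0,2]$, put $a=\min\{t,1\}$ and $w=(t-1)_+$. Consider
$$\Phi(x)=\beta_\infty(\|x\|-4-3a)+\beta(\|x-3av\|-3)+w\,\beta(\|x+3av\|-3).$$
As $t$ increases, a hill slides to $3v$, and then a twin grows at $-3v$. At $t=0$, every flat point is inside the steep annulus of the first hill. A continuous guess that is always flat cannot cross this annulus, so it ends within distance $\frac32$ of $3v$. But at $t=2$ the parameters $v$ and $-v$ give the same function, a contradiction.

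This is the familiar hysteresis obstruction. A second guess defeats it, since one guess can stay flat while the other travels. To defeat $k$ guesses, we nest the construction $k$ times.

### 5.2 A Nested-Hill Gadget

Fix $m\ge2k$ and regard $S^{2k-1}$ as a subset of $\mathbb R^m$. For $t\in Q$, sort the coordinates as $t_{(1)}\ge\dots\ge t_{(k)}$ and put $t_{(k+1)}=0$. Define
$$\lambda_i=t_{(i)}-t_{(i+1)},\qquad a_i=\min\{\lambda_i,1\},\qquad w_i=\min\{(\lambda_i-1)_+,1\},$$
$$\rho_1=3,\qquad \rho_{i+1}=(1+a_i)\rho_i+1.$$
Then $\rho_{k+1}<R:=2^{k+2}$. For $v\in M$, let $H_1^v(x)=\beta(\|x\|-\rho_1)$ and
$$H_{i+1}^v(x)=\beta(\|x\|-\rho_{i+1})+H_i^v\big(x-a_i\rho_iv_i(0)\big)+w_i\,H_i^{\gamma_iv}\big(x+a_i\rho_iv_i(0)\big).\tag{2}$$
In the last step, $i=k$, use $\beta_\infty$ in the first term. Set $\Phi_{v,t}=H_{k+1}^v$, and let $\mathcal H_k$ be the family of these functions. They are smooth, and all their derivatives are continuous in $(x,v,t)$.

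The hills reached by always taking the middle term of (2) have coefficient one. Their centers are
$$c_r=\sum_{i=r}^ka_i\rho_iv_i(0),\qquad 1\le r\le k+1.$$
Write
$$D_r=\{\|x-c_r\|\le\rho_r-\tfrac32\},\qquad O_r=\{\|x-c_r\|\ge\rho_r-\tfrac12\}.$$

**Lemma 5.1.** There is an absolute constant $C_0\ge1$ such that every $\Phi=\Phi_{v,t}$ has the following properties.

1. $\|\nabla\Phi\|\le2$, $\|\nabla^2\Phi\|\le C_0$, and $\sup\Phi-\Phi(0)\le2k$. Also, $\nabla\Phi(x)=-x/\|x\|$ for $\|x\|\ge R$.
2. Every flat point lies in $D_{k+1}$, and in $D_r\cup O_r$ for each $r$. If $\lambda_r=0$, then $D_r$ and $D_{r+1}$ contain the same flat points.
3. If $\lambda_i\ge2$, then $\Phi_{\gamma_iv,t}=\Phi_{v,t}$, and the sets $D_1$ for $v$ and for $\gamma_iv$ are disjoint.

*Proof.* Expand (2) into hills indexed by a binary tree, and discard those with coefficient zero. A hill with center $c$ and radius $\rho$ has nonzero derivatives only in its shell $\rho-2<\|x-c\|<\rho$, with no upper limit for the root. The balls of its children lie within distance $\rho-1$ of $c$. Those of its grandchildren lie within distance $\rho-2$. If both children are present, then $a_i=1$ and their open balls are disjoint. Thus a point lies in at most two shells, and if it lies in two, they belong to a parent and its child.

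On every shell $\|x-c\|>1$, so the derivative bounds follow. The root hill is maximal at $0$, and each of the other $k$ levels contributes a value in $[0,2]$. Only the root contributes when $\|x\|\ge R$. This proves (1).

Suppose $x$ lies in the shells of a parent and a child, with centers $c$ and $c'$. Then
$$\|x-c\|>\rho_{i+1}-2\ge a_i\rho_i=\|c-c'\|,$$
so $\langle c-x,c'-x\rangle\ge0$. The two gradients therefore have nonnegative inner product. It follows that $\|\nabla\Phi\|\ge1$ on each closed annulus $\rho_r-\frac32\le\|x-c_r\|\le\rho_r-\frac12$, and everywhere outside $D_{k+1}$. If $\lambda_r=0$, then $D_{r+1}$ is the union of $D_r$ and the $r$-th annulus. This proves (2).

If $\lambda_i\ge2$, then $a_i=w_i=1$, and replacing $v$ by $\gamma_iv$ exchanges the last two terms of the recursion. So $H_{i+1}^{\gamma_iv}=H_{i+1}^v$ for every $v$. For $l>i$ we have $(\gamma_iv)_l=v_l$, and the identity passes to all higher levels by induction. Finally, $D_1$ lies in the open ball of radius $\rho_i$ about $c_i$, and $\gamma_i$ moves $c_i$ by exactly $2\rho_i$. This proves (3). ∎

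**Proposition 5.2.** Let $x_1,\dots,x_k:\mathcal H_k\to\mathbb R^m$ be maps such that each $x_j(\Phi_{v,t})$ is continuous in $(v,t)$. Then for some $\Phi\in\mathcal H_k$, none of the points $x_j(\Phi)$ is flat.

*Proof.* Call $r\in\{1,\dots,k+1\}$ a *rank* of $j$ if $t_{(r)}=t_j$. Let $A_j$ consist of the pairs $(v,t)$ for which $x_j(\Phi_{v,t})$ is flat and lies in $D_r$ for some rank $r$ of $j$. Define $B_j$ in the same way with $O_r$.

Both sets are finite unions of closed sets. The ranks of $j$ form an interval, and $\lambda_r=0$ whenever $r$ and $r+1$ are both ranks. By Lemma 5.1(2), $A_j$ and $B_j$ are therefore disjoint, and their union is the set on which $x_j$ is flat.

If $t_j=0$, then $k+1$ is a rank of $j$. Every flat point lies in $D_{k+1}$, so $(v,t)\notin B_j$.

If $t_j=2k$, then $1$ is a rank of $j$ and $\sum_i\lambda_i=2k$. Choose $i$ with $\lambda_i\ge2$. By Lemma 5.1(3), the parameters $v$ and $\gamma_iv$ give the same guess and disjoint sets $D_1$. So $(v,t)$ and $(\gamma_iv,t)$ cannot both lie in $A_j$.

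Theorem 4.1 now gives a parameter outside every $A_j\cup B_j$. ∎

### 5.3 A Linear Barrier and the Optimality of the Gradient Method

For $\sigma>0$ and $\Phi\in\mathcal H_k$, the function $f(x)=\sigma^2\Phi(x/\sigma)/C_0$ is 1-smooth. Suppose a closed convex domain contains the ball of radius $\sigma(R+2)$ about $0$. By Lemma 5.1(1), the step $x+\nabla f(x)$ never leaves the domain, so the residual equals $\|\nabla f(x)\|$. Hence
$$\mathcal R^f(x)\le\frac{\sigma}{2C_0}\quad\Longrightarrow\quad x/\sigma\text{ is flat for }\Phi.\tag{3}$$

**Theorem 5.3 (Linear barrier).** Let $m\ge n$, and let $\mathcal G$ be the class of 1-smooth zero-sum games on $[0,1]^m\times[0,1]^n$. For $0<\varepsilon\le c\,2^{-m/2}$,
$$m/2<N_\varepsilon(\mathcal G)\le m+n+2.$$
For every continuous rule, the games on which its first $\lfloor m/2\rfloor$ iterates all have residual greater than $\varepsilon$ form a nonempty open subset of $\mathcal G$.

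*Proof.* Center the first cube at $0$, and take $k=\lfloor m/2\rfloor$ and $\sigma=1/(2R+4)$. Apply (3) and Proposition 5.2 to the games $u_1(x,y)=-u_2(x,y)=f(x)$. The case $k=0$ is trivial. Openness follows from continuity of $G\mapsto\mathcal R^G(z_i(G))$. The upper bound is Theorem 5.8 below. ∎

**Theorem 5.4 (Optimization).** Let $K\subset\mathbb R^d$ be compact and convex, with $0\in K$. Let $\mathcal P(K)$ consist of the 1-smooth functions $f$ with $\max_Kf-f(0)\le1$. For $0<\varepsilon\le1$,
$$N_\varepsilon(\mathcal P(K))\le\min\{d+2,\lceil2\varepsilon^{-2}\rceil\}.$$
If $K$ contains a sufficiently large ball about $0$, then
$$N_\varepsilon(\mathcal P(K))\ge c\min\{d,\varepsilon^{-2}\}.$$

*Proof.* A projected gradient step increases $f$ by at least half the squared residual. Starting at $0$ gives one upper bound, and Theorem 5.8 gives the other.

For the lower bound, take
$$\sigma=2C_0\varepsilon,\qquad k=\big\lfloor\min\{d/2,\ 1/(8C_0\varepsilon^2)\}\big\rfloor.$$
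The rescaled functions have initial gap at most $2k\sigma^2/C_0\le1$. By (3) and Proposition 5.2, $N_\varepsilon\ge k+1$. ∎

The same lower-bound proof works on all of $\mathbb R^d$. Since all derivatives of $\Phi_{v,t}$ vary continuously, the lower bounds in both theorems also cover rules that use higher derivatives continuously.

### 5.4 A Barrier at Constant Accuracy in Zero-sum Games

Each level of the gadget uses a fixed amount of payoff, which is why the optimization bound stops at $\varepsilon^{-2}$. An opponent removes this restriction. We first compress $\nabla\Phi$ into a vector field on a bounded ball. We then use this field to build a bounded game whose payoff increases with a parameter at every equilibrium that reveals no flat point.

Take $m=2k$ in the definition of $\mathcal H_k$. Both lemmas are proved in Appendix A.

**Lemma 5.5 (Compression).** There are $\ell\le Ck^2$, a continuous map $\pi:\mathbb R^\ell\to\mathbb R^{2k}$, and an absolute constant $c_1\in(0,1)$ with the following property. Each $\Phi\in\mathcal H_k$ determines a $C$-Lipschitz field $F_\Phi$ on $\mathbb R^\ell$, depending continuously on $\Phi$, such that:

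1. $F_\Phi(z)=-z$ for $\|z\|\ge2$;
2. if $\|F_\Phi(z)\|\le c_1$, then $\pi(z)$ is flat for $\Phi$.

Let $Z$ be the ball of radius $3$ in $\mathbb R^\ell$.

**Lemma 5.6 (Periodic ascent).** There are absolute constants $J\in\mathbb N$ and $\varepsilon_1\in(0,\frac12)$ with the following property. Each $\Phi\in\mathcal H_k$ determines a function $h_\Phi(\tau;\mathbf p,\mathbf q)$ on $\mathbb R\times Z^J\times Z^J$, depending continuously on $\Phi$ in the $C^1$ norm, such that:

1. $|h_\Phi|$, $\|\nabla h_\Phi\|$ and the Lipschitz constant of $\nabla h_\Phi$ are at most $C$;
2. if $(\mathbf p,\mathbf q)$ is an $\varepsilon_1$-FONE of the zero-sum game $h_\Phi(\tau;\cdot,\cdot)$, with $\mathbf p$ maximizing, and no $\pi(q_l)$ is flat, then $\partial_\tau h_\Phi(\tau;\mathbf p,\mathbf q)\ge1$.

**Theorem 5.7 (No dimension-free rate).** There is an absolute constant $\varepsilon_0>0$ such that, for every $d\ge2$, there is a compact convex product $\mathcal X\times\mathcal Y\subset\mathbb R^d$ on which the class $\mathcal G$ of 1-smooth zero-sum games with $|u_1|\le1$ satisfies
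$$N_{\varepsilon_0}(\mathcal G)\ge c\sqrt d.$$

*Proof.* Let the maximizer choose $\mathbf p\in Z^J$ and a point $x$ in the ball of radius $R+2$ in $\mathbb R^{2k}$. Let the minimizer choose $\mathbf q\in Z^J$. Define
$$u_\Phi(x,\mathbf p;\mathbf q)=h_\Phi(\Phi(x);\mathbf p,\mathbf q).$$
By Lemmas 5.1(1) and 5.6(1), both $|u_\Phi|$ and its smoothness constant are at most an absolute constant $C_1\ge1$. The game depends continuously on $\Phi$.

Consider an $\varepsilon_1$-FONE at which no $\pi(q_l)$ is flat. Projection acts blockwise, so Lemma 5.6 gives $\nabla_xu_\Phi=s\nabla\Phi(x)$ with $s\ge1$. The point $x+\nabla\Phi(x)$ is feasible, so (P1) gives $\|\nabla\Phi(x)\|\le\varepsilon_1$. Thus at every $\varepsilon_1$-FONE, one of $x,\pi(q_1),\dots,\pi(q_J)$ is flat.

Divide the payoff by $C_1$ and set $\varepsilon_0=\varepsilon_1/C_1$. By (P1), every $\varepsilon_0$-FONE of the normalized game is an $\varepsilon_1$-FONE of the original. A rule that succeeds in $N$ rounds therefore gives $(J+1)N$ continuous guesses, one of which is always flat. Proposition 5.2 forces $(J+1)N>k$.

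The game has $2k+2J\ell\le Ck^2$ variables. Choose the largest $k$ that fits, and add unused coordinates. For bounded $d$ the claim is trivial. ∎

The maximizer's domain here has large diameter. This does not affect the comparison with optimization: on every compact convex domain, the gradient method needs at most $\lceil4\varepsilon_0^{-2}\rceil$ rounds for a 1-smooth objective with $|f|\le1$.

### 5.5 Dynamics Matching the Barrier

**Theorem 5.8.** Let $\mathcal G$ be a class of games on $K\subset\mathbb R^d$ whose fields are equicontinuous, and let $\varepsilon>0$. Then $N_\varepsilon(\mathcal G)\le d+2$.

Moreover, there are continuous maps $T_t:\mathcal G\times K\to K$, $t=0,1,\dots$, that fix every FONE, such that every orbit $z^{t+1}=T_t(G,z^t)$ has residual greater than $\varepsilon$ for at most $d+2$ values of $t$.

*Proof.* By equicontinuity, a sufficiently fine finite net of $K$ contains a point of residual less than $\varepsilon/2$ for each game. It therefore suffices to prove the following reduction and repeat it finitely many times.

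*If $N\ge d+3$ continuous guesses always achieve residual less than $\delta$, then $N-1$ guesses achieve residual less than any given $\delta'>\delta$.*

Choose $b_1,\dots,b_N\in\mathbb R^d$ so that any $d+1$ of them are affinely independent and $|\langle b_i,w\rangle|<(\delta'-\delta)/2$ on $K$. For $r\in\mathbb R^N$ and $w\in K$, let $I(r,w)$ be the set of indices minimizing the score $r_i+\langle b_i,w\rangle$.

For each $r$, at most one $w$ has $|I(r,w)|\ge N-1$. Indeed, two such index sets share at least $d+1$ indices. On these indices $\langle b_i-b_j,w-w'\rangle=0$, so $w=w'$. The pairs with $|I(r,w)|\ge N-1$ form a closed set and $K$ is compact, so they form the graph of a continuous function with closed domain. Extend it to $\theta:\mathbb R^N\to K$ by Tietze's theorem followed by projection.

Let $r(G)$ be the vector of residuals of the guesses $z_1,\dots,z_N$. Put
$$y(G)=\theta(r(G)),\qquad w(G)=\operatorname{Proj}_K\big(y(G)+F_G(y(G))\big).$$
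If $|I(r(G),w(G))|\ge N-1$, then $w(G)=\theta(r(G))=y(G)$, so $y(G)$ is an exact FONE.

For $S\subset\{1,\dots,N\}$ with $1\le|S|\le N-2$, let $U_S$ be the open set of games satisfying two conditions: every score in $S$, evaluated at $(r(G),w(G))$, is strictly below every score outside $S$; and $r_i(G)<\delta'$ for all $i\in S$. If $y(G)$ is not a FONE, then $G\in U_S$ for $S=I(r(G),w(G))$.

Distinct sets $S$ of equal size have disjoint $U_S$. So the guesses $z_{\min S}$ combine into one continuous guess on each of the $N-2$ sets $\bigcup_{|S|=l}U_S$. Together with the set $\{\mathcal R^G(y(G))<\delta'\}$, which carries the guess $y$, these form an open cover of $\mathcal G$. Shrink it to a closed cover and extend each guess to $\mathcal G$ as above. This proves the reduction.

For the dynamics we use a covering device in the style of Ostrand [14]. Take $d+2$ guesses of accuracy $\varepsilon/4$. Divide $[0,1]$ into consecutive intervals with lengths proportional to $(\varepsilon/2-\mathcal R^G(z_i(G)))_+$. Consider the step function equal to $z_i(G)$ on the $i$-th interval, and let $y_t(G)$ be its average over $[2^{-t-1},2^{-t}]$.

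The map $y_t$ is continuous. Its residual is less than $\varepsilon/2$ unless a division point lies in the interior of the averaging interval. For each game, this excludes at most $d+1$ times. Define
$$T_t(G,z)=(1-\chi)z+\chi\,y_t(G),\qquad \chi=\min\{1,(2\mathcal R^G(z)/\varepsilon-1)_+\}.$$
Every point of residual at most $\varepsilon/2$ is fixed. If $z^t$ has residual greater than $\varepsilon$, then $z^{t+1}=y_t(G)$. Unless $t$ is an excluded time, the orbit stays there forever. Hence there are at most $d+2$ such times. ∎

## 6 Conclusion

Continuity in the payoffs costs $\Theta(d)$ rounds when learning a first-order Nash equilibrium to high accuracy, whatever information and memory the learner has. The same obstruction yields the $\varepsilon^{-2}$ rate of the gradient method and excludes a dimension-free counterpart for zero-sum games. The matching dynamics use global information and are not claimed to be computationally efficient. At constant accuracy, the optimal number of rounds for zero-sum games lies between $c\sqrt d$ and $d+2$, and closing this gap remains open.

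## References

1. A. Soleymani, G. Farina, P. Jaillet, G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693.
2. J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 2023.
3. O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.
4. Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811.
5. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
6. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
7. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
8. S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
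9. V. Vassiliev. Topological complexity and Schwarz genus of general real polynomial equation. *Mosc. Math. J.*, 2011.
10. A. Volovikov. A theorem of Bourgin–Yang type for $\mathbb Z_p^n$-action. *Mat. Sb.*, 1992.
11. M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.
12. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
13. M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.
14. P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 1965.
15. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
17. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

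## Appendix A: Proofs and Details

### A.1 Proof of Lemma 5.5

Let $B$ be the closed ball of radius $R$ in $\mathbb R^{2k}$.

**Step 1: embedding.** We construct $\xi:\mathbb R^{2k}\to\mathbb R^\ell$ such that:

- $\xi(0)=0$, and $\|\xi(x)\|\le\sqrt2$ is a nondecreasing function of $\|x\|$;
- $\|D\xi\|\le C$ and $\|D^2\xi\|\le C$;
- $\|\xi(x)-\xi(x')\|\ge c\min\{1,\|x-x'\|\}$ on $B$.

Let $\Omega$ be an $n\times2k$ standard Gaussian matrix, where $n$ is a large constant multiple of $k^2$. Consider the Fourier features [15]
$$\zeta(x)=n^{-1/2}\big(e^{\mathrm i(\Omega x)_l}\big)_{l\le n}.$$
Chevet's inequality gives $\mathbb E\|\Omega\|_{2\to4}\le\sqrt{2k}+(3n)^{1/4}$. The least singular value of $\Omega$ is at least $\sqrt n-\sqrt{2k}-s$ except with probability $2e^{-cs^2}$ (see [16] for both). Thus, with probability at least $2/3$,
$$\|\Omega h\|_2\ge\tfrac12\sqrt n\,\|h\|,\qquad \|\Omega h\|_4\le Cn^{1/4}\|h\|\qquad\text{for all }h.$$
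The second inequality bounds $D\zeta$ and $D^2\zeta$ by absolute constants. Taylor's theorem and the first then give $\|\zeta(h)-\zeta(0)\|\ge\|h\|/4$ for $\|h\|\le c_0$.

For fixed $\|h\|\ge c_0$, the quantity $\|\zeta(h)-\zeta(0)\|^2$ is an average of $n$ independent variables in $[0,4]$, with mean $2-2e^{-\|h\|^2/2}\ge c$. A net of small constant mesh in $\{c_0\le\|h\|\le2R\}$ has $2^{O(k^2)}$ points. Hoeffding's inequality, a union bound and the bound on $D\zeta$ give a constant lower bound throughout this region, for some $\Omega$ satisfying the inequalities above. Since $\|\zeta(x)-\zeta(x')\|=\|\zeta(x-x')-\zeta(0)\|$, the map $\zeta$ has the third property.

Put $\varphi(x)=x/\sqrt{1+\|x\|^2}$ and $\xi=(\varphi,\|\varphi\|^2\zeta)$. The first two properties are immediate. If $x,x'$ lie in the unit ball, the third holds because $\varphi$ is bi-Lipschitz there. If $\|x\|\ge1$, it follows from
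$$\tfrac12\|\zeta(x)-\zeta(x')\|\le3\|\xi(x)-\xi(x')\|.$$
In particular, $\|D\xi(x)h\|\ge c\|h\|$ on $B$.

**Step 2: projection.** Fix a small absolute constant $\delta>0$. For $z$ at distance less than $5\delta$ from $\xi(B)$, choose a nearest point $\xi(x)$ and put $\nu=z-\xi(x)$. Optimality gives
$$\langle\nu,D\xi(x)(x'-x)\rangle\le0\qquad\text{for all }x'\in B.\tag{4}$$
Let $z',x',\nu'$ be another such triple with $\|z-z'\|\le\delta$, and write $e=\xi(x')-\xi(x)$. Then $\|e\|\le11\delta$, so $\|x-x'\|\le C\|e\|$. By (4) and Taylor's theorem, both $\langle\nu,e\rangle$ and $\langle\nu',-e\rangle$ are at most $C\delta\|e\|^2\le\|e\|^2/4$. Adding these and using $\nu-\nu'=z-z'+e$ gives $\|e\|\le2\|z-z'\|$.

Hence $\pi(z)=x$ is well defined and locally $C$-Lipschitz. Restrict $\pi$ to distance at most $4\delta$ from $\xi(B)$, and extend it continuously to $\mathbb R^\ell$.

**Step 3: the field.** Put $s=\operatorname{dist}(z,\xi(B))/\delta$. For $s\le4$ and $x=\pi(z)$, let
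$$P=D\xi(x)\nabla\Phi(x),\qquad P_0=-D\xi(x)\frac{x}{\max\{1,\|x\|\}}.$$
Define $F_\Phi$ by the following table, interpolating linearly in $s$ between columns.

| $s\le1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|
| $-\nu+P$ | $-\nu+P_0$ | $-z+P_0$ | $-z$ |

This field is $C$-Lipschitz, depends continuously on $\Phi$, and equals $-z$ for $\|z\|\ge2$.

Both $\nabla\Phi(x)$ and $-x$ point inward on $\partial B$. So (4) gives $\langle-\nu,P\rangle\ge0$ and $\langle-\nu,P_0\rangle\ge0$. Radial monotonicity gives $\langle-\xi(x),P_0\rangle\ge0$. Therefore:

- For $s\le1$, we have $\|F_\Phi\|\ge\|P\|\ge c\|\nabla\Phi(x)\|$.
- For $1\le s\le2$, we have $\|F_\Phi\|\ge\|\nu\|\ge\delta$.
- For $2\le s\le3$, we have $F_\Phi=-\nu-(s-2)\xi(x)+P_0$. Its norm is at least $\|P_0\|\ge c\min\{1,\|x\|\}$, and also at least $2\delta-C\min\{1,\|x\|\}$. So it is at least $c\delta$.
- For $s\ge3$, we have $\|F_\Phi\|\ge\|z\|\ge3\delta$, because $0\in\xi(B)$.

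A sufficiently small $c_1$ completes the proof. ∎

### A.2 Proof of Lemma 5.6

Write $F=F_\Phi$. Combining a term like $\langle F(q),p-q\rangle$ with many differently weighted copies of $\|p-q\|^2$ is the idea of [13]. Here we arrange the copies around a cycle.

**Step 1: smoothing.** The function $\Lambda_0(p,q)=\langle F(q),p-q\rangle$ is bounded and $C$-Lipschitz on the product of two balls of radius $4$. Extend it by composing with projection onto that product. For a large constant $A$, define
$$\Lambda(z)=\sup_a\inf_b\Big\{\Lambda_0(z+a+b)+\tfrac A4\|b\|^2-\tfrac A2\|a\|^2\Big\}.$$
By the Lasry–Lions theorem [17], $\Lambda$ is $C$-Lipschitz, $\nabla\Lambda$ is $A$-Lipschitz, and $|\Lambda-\Lambda_0|\le C/A$. The operation is nonexpansive in the supremum norm. Together with the bound on the Lipschitz constant of $\nabla\Lambda$, this makes $\Lambda$ continuous in $\Phi$ in the $C^1$ norm.

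The supremum and infimum may be restricted to $\|a\|,\|b\|\le C/A$. For $p,q\in Z$ and small $h$, replacing $p$ by $p+h$ changes every expression in braces by $\langle F(q),h\rangle+O(\|h\|/A)$. Consequently, on $Z\times Z$,
$$\|\nabla_p\Lambda-F(q)\|\le C/A,\qquad |\Lambda|\le C\|p-q\|+C/A.\tag{5}$$

**Step 2: the cycle.** Choose smooth 4-periodic functions $\alpha$ and $\kappa$, with $0\le\alpha\le1$ and $|\alpha'|\le2$, as follows.

| Phase | $\alpha$ | $\kappa$ |
|---|---|---|
| $[0,1]$ | $1$ | increases from $-A$ to $A$, equal to $\tau-\frac12$ on $[\frac14,\frac34]$ |
| $[1,2]$ | falls to $0$ | $A$ |
| $[2,3]$ | $0$ | strictly decreases from $A$ to $-A$ |
| $[3,4]$ | rises to $1$ | $-A$ |

With $\tau_l=\tau+4l/J$, set
$$h_\Phi(\tau;\mathbf p,\mathbf q)=\sum_{l=1}^J\Big(\alpha(\tau_l)\Lambda(p_l,q_l)+\kappa(\tau_l)\|p_l-q_l\|^2\Big).$$
Property (1) of the lemma holds once $A$ and $J$ are fixed.

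**Step 3: one copy at equilibrium.** Suppose $(\mathbf p,\mathbf q)$ is an $\varepsilon_1$-FONE and no $\pi(q_l)$ is flat. Then $\|F(q_l)\|>c_1$ for all $l$. Fix a copy and drop its index. Write $C_A$ for constants that depend only on $A$.

If $\kappa<0$, apply (P2) to the maximizer with deviation $q$. If $\kappa>0$, apply it to the minimizer with deviation $p$. In both cases,
$$2|\kappa|\,\|p-q\|^2\le C\alpha\|p-q\|+C_A\varepsilon_1,$$
and therefore
$$\|p-q\|\le C\alpha/|\kappa|+\sqrt{C_A\varepsilon_1/|\kappa|}.\tag{6}$$

Next, $\|q-\operatorname{Proj}_Z(q+F(q))\|\ge c_1$. For $\|q\|\le2$, the projection is either $q+F(q)$ or a point of $\partial Z$. For $\|q\|\ge2$, it is $0$.

When the phase lies in $[\frac14,\frac34]$, inequality (5) and nonexpansiveness of projection bound this same distance above by $\varepsilon_1+C/A+C\|p-q\|$. For large $A$ and small $\varepsilon_1$, we conclude that
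$$\|p-q\|\ge c_2\tag{7}$$
in this phase interval, with $c_2>0$ independent of $A$.

**Step 4: the total slope.** Each copy contributes $\alpha'\Lambda+\kappa'\|p-q\|^2$ to $\partial_\tau h_\Phi$. Below, $o(1)$ tends to zero with $\varepsilon_1$ for fixed $A$ and $J$, uniformly in $k$, $\Phi$ and $\tau$.

- In phase $[0,1]$, every contribution is nonnegative. At least $J/8-1$ copies lie in $[\frac14,\frac34]$, and each contributes at least $c_2^2$ by (7).
- In phases $[1,2]$ and $[3,4]$, each contribution is at least $-C/A-o(1)$, by (5) and (6).
- In phase $[2,3]$, all but at most one copy lie at distance at least $2/J$ from the zero of $\kappa$. Since $\alpha=0$, these contribute $o(1)$ by (6). The remaining copy contributes at least $-C_A$.

Summing over the copies,
$$\partial_\tau h_\Phi\ge(J/8-1)c_2^2-CJ/A-C_A-o(1).$$
Choose $A$ large enough that $C/A\le c_2^2/16$, then $J$ large, and finally $\varepsilon_1$ small. The right-hand side is then at least $1$, and all three choices are absolute. ∎
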